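\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title{Rank Distributions with I.I.D.\ Noise:\\ Algebraic Formulas and Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank $n$ items by latent variables $X_i=\eps_i/\lambda_i$, where the $\lambda_i$ are positive rates and the $\eps_i$ are i.i.d., positive and continuously distributed. On the logarithmic scale this is Thurstone's model with arbitrary i.i.d.\ errors. Its classical rational formulas come from the memoryless property of the exponential law. We prove a converse. The ranking probabilities are real-analytic algebraic functions of the rates for every $n$ if and only if a nonzero rational power of the noise has finite memory, that is, is matrix-exponential. Analytic changes of the utility scale add only irrational powers. Requiring just the probabilities of finishing first to be algebraic for every $n$ gives a strictly larger class, which we also determine. Finally, for each fixed $n\geq3$ we find all noise laws with rational ranking probabilities. The answer involves a zero-sum condition on a set of integers, and it shows that no fixed number of items forces finite memory.
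\end{abstract}

\section{Introduction}

Races, auctions and consumer surveys all produce ranked lists, and the standard way to model such a list is to sort noisy latent scores (Thurstone (1927); Daniels (1950)). Few noise laws lead to usable formulas. Labo (2024), who approximates the rank distribution of a single outlier among normals, reviews the exact formulas for exponential, Gumbel and integer-shape gamma variables. He traces all three to memorylessness and closes by suggesting that exact results are out of reach without it. This paper determines how much memory an algebraic formula permits.

Let $\eps,\eps_1,\eps_2,\ldots$ be i.i.d.\ positive random variables with a continuous distribution function $F$, and put $S\coloneqq1-F$. We assume nothing else about $F$. For rates $\lambda\in(0,\infty)^n$, let $X_i\coloneqq\eps_i/\lambda_i$ and $R_i\coloneqq\sum_{j=1}^n\mathbf{1}_{\{X_j\leq X_i\}}$. Up to a permutation of the rates, the \emph{choice probabilities} and \emph{ranking probabilities} are
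\begin{align}
C_n(\lambda)&\coloneqq\Pr(R_1=1)=\int_0^\infty\prod_{i=2}^nS(\lambda_it)\,dF(\lambda_1t),\label{eq:C}\\
P_n(\lambda)&\coloneqq\Pr(X_1<X_2<\cdots<X_n).\notag
\end{align}
We call a function $A$ on $(0,\infty)^n$ \emph{algebraic} if it is real-analytic and satisfies a nonzero polynomial equation in $(\lambda,A(\lambda))$. Analyticity means that one formula serves for all rates. We call $A$ \emph{rational} if it agrees with a ratio of polynomials wherever that ratio is defined. We ask which $F$ give such formulas, and find two answers.
\begin{itemize}
\item Any number of items: $P_n$ is algebraic for every $n$ exactly when a nonzero rational power of $\eps$ has residual lifetime laws that span a finite-dimensional space (Theorem \ref{thm:rank}). Memorylessness is the case of dimension one.
\item A fixed number of items: for each $n\geq3$, the laws with rational $P_n$ form an explicit class, which shrinks strictly as $n$ grows (Theorem \ref{thm:rat} and Corollary \ref{cor:ex}).
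\end{itemize}

Two observations drive the proofs. First, an algebraic formula for three items forces $F$ to satisfy a linear differential equation with polynomial coefficients. Its tails then have complete asymptotic expansions. Second, algebraic functions have no logarithmic singularities. When every $C_n$ is algebraic, this makes one tail light, say the upper one. It also confines the leading exponential parts of the products $S(yt)S(zt)$, along a suitable curve $y^p+z^p=1$, to a finite-dimensional space. For the exponential law, with $p=1$, these products all coincide.

\subsection{Exact Formulas in Order Statistics Models}

Exponential noise gives the formula of Luce (1959) and Plackett (1975),
\begin{equation}\label{eq:luce}
P_n(\lambda)=\prod_{j=1}^n\frac{\lambda_j}{\lambda_j+\cdots+\lambda_n},
\end{equation}
and Gumbel utilities are the same model on the logarithmic scale. Henery (1983) and Stern (1990) obtain rational formulas for gamma noise of integer shape. Sturmfels and Welker (2012) use the rationality of (\ref{eq:luce}) to study the model as an algebraic variety.

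The closest converse results are those of McFadden (1974) and Yellott (1977). They show that Luce's choice probabilities force Gumbel utilities, and Yellott shows that three items suffice for this while two do not. These theorems begin with a given formula and identify the noise. Here the formula is unknown too. Evans, Rivest and Stark (2019) remark that explicit expressions are usually unavailable in Thurstonian models, but we know of no earlier classification of the noise laws that admit algebraic or rational ones.

The laws that emerge are the matrix-exponential laws of Cox (1955); see Bladt and Nielsen (2017). That they give rational formulas is an easy extension of the gamma calculation, so the substance of our theorems is necessity. We borrow a dimension count in the style of Lipshitz (1988), the transcendence criterion of Flajolet (1987), and the summation theory of Balser, Braaksma, Ramis and Sibuya (1991).

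\subsection{Outline}

Section \ref{sec:alg} classifies the noise laws that have algebraic formulas for every $n$. Section \ref{sec:rat} classifies those that have rational formulas for a given $n\geq3$. Section \ref{sec:app} applies the results to familiar laws and to a single outlier, and Section \ref{sec:disc} discusses their limits. The Appendices contain the proofs.

\section{Algebraic Formulas for Any Number of Items}\label{sec:alg}

\subsection{Finite Memory}

A positive continuous random variable with survival function $S$ has \emph{finite memory} if the functions $t\mapsto S(u+t)$, $u\geq0$, span a finite-dimensional space. Equivalently,
\begin{equation}\label{eq:me}
S(t)=\sum_ch_c(t)e^{-ct},
\end{equation}
a finite sum with complex polynomials $h_c$ and $\Re c>0$. These are the matrix-exponential laws, and they include the absorption times of finite continuous-time Markov chains.

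Powers of the noise enter because ranks ignore monotone transformations. Replacing $(\eps,\lambda)$ with $(\eps^r,\lambda^r)$ preserves the ranking if $r>0$ and reverses it if $r<0$. By inclusion--exclusion, the probability of finishing last is a signed sum of choice probabilities among at most $n$ items. So the algebraicity of all $C_n$, or of all $P_n$, passes from $\eps$ to $\eps^r$ for every nonzero rational $r$.

\subsection{Choice and Ranking Probabilities}

Appendix \ref{app:alg} proves the next two theorems.

\begin{thm}\label{thm:choice}
The choice probability $C_n$ is algebraic for every $n$ if and only if, for some nonzero rational $r$, the survival function of $\eps^r$ is a finite sum
\begin{equation}\label{eq:frac}
\sum_jb_jt^{\gamma_j}e^{-c_jt},\qquad b_j\in\CC,\quad\gamma_j\in\QQ\cap[0,\infty),\quad\Re c_j>0.
\end{equation}
\end{thm}

\begin{thm}\label{thm:rank}
The ranking probability $P_n$ is algebraic for every $n$ if and only if $\eps^r$ has finite memory for some nonzero rational $r$. In that case every $P_n$ is a rational function of $\lambda_1^r,\ldots,\lambda_n^r$.
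\end{thm}

The two classes differ. The function $S(t)=(1-\sqrt t+t)e^{-t}$ is a survival function, because $-e^tS'(t)=t-\sqrt t+1/(2\sqrt t)>0$. All of its choice probabilities are algebraic, but some of its ranking probabilities are not.

\subsection{Changing the Utility Scale}

Write the model additively as $\mu_i+\xi_i$, with utilities $\mu_i\in\mathbb{R}$ and i.i.d.\ continuous errors $\xi_i$. The rates correspond to the weights $e^{-\mu_i}$, and one might hope that other weights would give further solvable models. Call $\psi:\mathbb{R}\to\mathbb{R}$ a \emph{scale} if it is real-analytic and $\psi'$ never vanishes.

\begin{thm}\label{thm:scale}
There is a scale $\psi$ such that, for every $n$, the ranking probabilities are algebraic functions of $(\psi(\mu_1),\ldots,\psi(\mu_n))$ on $\psi(\mathbb{R})^n$ if and only if $e^{r\xi_1}$ has finite memory for some real $r\ne0$. The same holds for choice probabilities, with finite memory replaced by (\ref{eq:frac}).
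\end{thm}

This proof also appears in Appendix \ref{app:alg}.

\section{Rational Formulas for a Fixed Number of Items}\label{sec:rat}

\subsection{A Zero-Sum Criterion}

With $n$ fixed, negative powers of $t$ may appear in (\ref{eq:me}). Consider survival functions of the form
\begin{equation}\label{eq:laurent}
S=\sum_cu_c,\qquad u_c(t)=h_c(t)e^{-ct^p},
\end{equation}
where the sum is finite, $p$ is a positive integer, $h_c\in\CC[t,t^{-1}]$, and each $c$ is zero or has positive real part. Since $S(\infty)=0$, the term $u_0$ contains only negative powers. Since $S$ is bounded, the poles of the $u_c$ cancel in the sum.

Let $\mathcal{E}$ be the set of integers $\gamma$ such that $t^\gamma$ occurs in the Laurent expansion of at least one $u_c$. It contains $0$ and a positive integer, because $S(0)=1$ and $S$ is not constant. Call $\mathcal{E}$ \emph{$n$-free} if $\gamma_1+\cdots+\gamma_n=0$ has no solution in $\mathcal{E}^n$ other than $(0,\ldots,0)$.

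\begin{prop}\label{prop:free}
Assume (\ref{eq:laurent}) and let $n\geq2$.
\begin{enumerate}
\item If $C_n$ is algebraic, then $\mathcal{E}$ is $n$-free.
\item If $p=1$ and $\mathcal{E}$ is $n$-free, then $P_n$ is rational.
\end{enumerate}
\end{prop}

See Appendix \ref{app:free} for the proof. Note that $\mathcal{E}$ is $n$-free for every $n$ exactly when all the $h_c$ are polynomials.

\subsection{The Classification}

Appendix \ref{app:rat} shows that there are no other rational models.

\begin{thm}\label{thm:rat}
For each $n\geq3$, the following are equivalent.
\begin{enumerate}
\item $C_n$ is rational.
\item $P_n$ is rational.
\item For some nonzero integer $d$, the survival function of $\eps^d$ has the form (\ref{eq:laurent}) with $p=1$ and an $n$-free set $\mathcal{E}$.
\end{enumerate}
\end{thm}

The restriction $n\geq3$ is needed. The law with $S(t)=(1+t^2)^{-1/2}$ has $C_2=\lambda_1/(\lambda_1+\lambda_2)$ but does not satisfy the third condition. In contrast with Yellott's theorem, no number of items decides all larger cases.

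\begin{cor}\label{cor:ex}
Fix an integer $N\geq2$ and let $\e% 
ps=G/U$, where $G\sim\mathrm{Gamma}(N,1)$ and $U\sim\mathrm{Uniform}(0,1)$ are independent. Then $P_n$ is rational for $n\leq N$, while $C_n$ is not algebraic for $n>N$.
\end{cor}

\begin{proof}
Here $S(t)=t^{-1}\int_0^t\Pr(G>v)\,dv$, which has the form (\ref{eq:laurent}) with $p=1$, $u_0=N/t$ and $u_1=S-N/t$. Hence $\mathcal{E}=\{-1,0,N,N+1,\ldots\}$. The shortest nontrivial zero sum uses $N$ once and $-1$ exactly $N$ times. Apply Proposition \ref{prop:free}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Gamma Noise and Symmetric Errors}

Gamma noise of shape $s$ has algebraic choice probabilities for every $n$, on some scale, if and only if $s$ is an integer. Indeed, comparing densities in Theorem \ref{thm:scale} forces $r=1$ and $S=he^{-t}$, where $h$ is a finite sum of nonnegative powers and $h-h'$ is a multiple of $t^{s-1}$. If $s\notin\ZZ$, the integer powers in $h$ form a polynomial equal to its own derivative, which contradicts $h(0)=1$. The Henery--Stern formulas thus cover all algebraic gamma models.

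A law of the form (\ref{eq:frac}) has a power tail at $0$ and an exponentially light tail at $\infty$, so its logarithm is not symmetric about any point. Hence no symmetric error law gives algebraic choice probabilities for every $n$, on any scale.

\subsection{A Single Outlier}

Give one item the rate $\lambda$ and all others the rate $1$. With exponential noise the outlier's rank, less one, is exactly beta-binomial. With any finite-memory noise its probabilities are rational in $\lambda$, by Theorem \ref{thm:rank}. Symmetric errors fail already against two rivals: if $\eps$ and $1/\eps$ have the same law, then $C_2(\lambda,1)$ and $C_3(\lambda,1,1)$ cannot both be algebraic in $\lambda$. See the remark after Lemma \ref{lem:tail}.

\section{Discussion and Conclusions}\label{sec:disc}

For i.i.d.\ continuous noise, the link that Labo (2024) draws between exact formulas and memorylessness holds in a precise form. Algebraic ranking formulas for all $n$ exist just when a power of the noise has finite memory. The statement changes if one asks only who finishes first, or only about a bounded number of items, and Theorems \ref{thm:choice} and \ref{thm:rat} say how.

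Our results do not cover piecewise formulas, such as those for uniform errors, or formulas that need logarithms or other transcendental functions of the weights, such as those for logistic errors. We also leave two questions open. Which laws make $C_n$ algebraic for one fixed $n\geq3$? And do algebraic rank probabilities for a single outlier, against any number of rivals, already force (\ref{eq:frac})? Our proof uses items with many different rates.

\appendix

\section{Regularity of the Noise}\label{app:reg}

Write $\theta\coloneqq t\,d/dt$, $\tilde g(s)\coloneqq\int_0^\infty t^{s-1}g(t)\,dt$, $M(s)\coloneqq\E\eps^s$ and $\langle t\rangle\coloneqq\min(|t|,1/|t|)$. The letter $K$ denotes a constant that may change between uses. Derivatives of algebraic functions are algebraic, as are their restrictions to affine subspaces, and an algebraic function of one variable has convergent Puiseux expansions at $0$ and $\infty$. We use three further results.

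\medskip\noindent\textbf{(T1) Decay in a strip.} Let $g$ be holomorphic and bounded in a strip, and $O(e^{-K|z|})$ along one interior line. Then $g=O(e^{-cK|z|})$ on each closed substrip, where $c>0$ depends only on the line and the strips. This follows by bounding $\log|g|$ by its Poisson integral. In the variable $z=\log t$ it applies to sectors.

\medskip\noindent\textbf{(T2) Algebraic coefficients} (Flajolet (1987); Flajolet and Sedgewick (2009), Section VII.7). If $\sum w_kx^k$ is algebraic and not a polynomial, then
\[
w_k=\rho^kk^\alpha\bigl(\Omega(k)+o(1)\bigr),\qquad\rho>0,\quad\alpha\in\QQ\setminus\{-1,-2,\ldots\},
\]
where $\Omega(k)$ is a nonzero finite linear combination of sequences $\omega^k$ with $|\omega|=1$.

\medskip\noindent\textbf{(T3) Summation} (Balser, Braaksma, Ramis and Sibuya (1991); van der Put and Singer (2003), Chapter 7). A \emph{series} is a formal sum $h=\sum_\gamma h_\gamma(\log t)t^\gamma$. Here the $h_\gamma$ are polynomials of bounded degree, and $\gamma$ runs over finitely many progressions $\gamma_0-j/N$, $j\geq0$, with $\gamma_0\in\CC$. A \emph{symbol} is a product $e^qh$, where $h\ne0$ and the \emph{phase} $q$ is a polynomial in a root of $t$ without constant term.

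The finite sums of symbols built from power series that are multisummable along the positive axis form an algebra. Summation is a homomorphism from this algebra to germs of functions at $+\infty$. It fixes $e^q$, $t^\gamma$ and $\log t$, commutes with $\theta$ and with positive dilations of $t$, and sends each series to a function having that asymptotic expansion.

Suppose that $g$ is holomorphic in a sector and satisfies a linear differential equation with polynomial coefficients. Then, for all but finitely many unit $\zeta$ in the sector, $g(\zeta t)$ is the sum of an element of this algebra. Its phases have the form $q^*(\zeta t)$, with $q^*$ in a finite set determined by the equation.

\medskip
Write $q'\prec q$ if $\Re(q-q')\to\infty$ as $t\to+\infty$. In a sum of symbols with distinct phases, one symbol is \emph{dominant} if its phase exceeds all the others in this order.

\begin{lem}\label{lem:reg}
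Suppose that $C_2$ is algebraic. Then $F$ extends holomorphically to a sector $\mathcal{U}=\{|\arg t|<\vartheta\}$. For some $\delta>0$, the function $f\coloneqq\theta F$ satisfies $\theta^jf=O(\langle t\rangle^\delta)$ on $\mathcal{U}$ for every $j\geq0$. If $C_3$ is algebraic or rational, then $f$ also satisfies a linear differential equation with polynomial coefficients.
\end{lem}

\begin{proof}
The distribution function of $\eps_1/\eps_2$ is $D(x)=C_2(x,1)$. So $xD'(x)$ is holomorphic in a sector, where it is bounded by a multiple of a positive power of $\langle x\rangle$. Its Mellin transform is $M(s)M(-s)$. Hence $M$ is finite, and so bounded, in a strip about the imaginary axis. Rotating the contour shows that $|M(i\tau)|^2$ decays exponentially. By (T1), $M$ decays exponentially in a smaller strip, and Mellin inversion gives the first two claims.

Now $T(x,y)\coloneqq\theta_x\theta_yC_3(1,x,y)=\int_0^\infty f(t)f(xt)f(yt)\,dt/t$ is algebraic. Put $\kappa\coloneqq\CC(y/x)$, and choose a basis of $\CC(x,y,T)$ over $\CC(x,y)=\kappa(x)$ that contains $T$. Let $b\in\kappa[x]$ be a common denominator for the coordinates of the $\theta_x$- and $\theta_y$-derivatives of the basis. For $i+j\leq N$, the coordinates of $b^N\theta_x^i\theta_y^jT$ lie in $\kappa[x]$ and have degree $O(N)$. There are more than $N^2/2$ such pairs $(i,j)$. For large $N$ we therefore obtain a relation $\sum c_{ij}(y/x)\theta_x^i\theta_y^jT=0$ with polynomials $c_{ij}$, not all zero.

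Fix $w>0$ and put $g(t)\coloneqq\sum c_{ij}(w)(\theta^if)(t)(\theta^jf)(wt)$. The relation says that $\int_0^\infty g(xt)f(t)\,dt/t=0$ for all $x$. Thus $\tilde g(s)M(-s)=0$, and $g=0$. In other words,
\[
\sum_{i,j}c_{ij}(y/x)(\theta^if)(x)(\theta^jf)(y)=0\qquad\text{for all }x,y>0.
\]
If the $\theta^if$ were linearly independent over $\CC(t)$, then fixing first $y$ and then $x$ would give $c_{ij}=0$ for all $i,j$.
\end{proof}

Under the lemma's hypotheses, (\ref{eq:C}) extends holomorphically to $\mathcal{U}^n$, and (T3) applies to $S(\zeta t)$ and $F(\zeta/t)$. We fix $\zeta\in\mathcal{U}$ so that, in addition, every nonzero coefficient of a phase, or of a difference of two phases, has nonzero real part. The phases and $0$ are then totally ordered by $\prec$. Since $F$ is bounded on $\mathcal{U}$, all nonzero phases are $\prec0$. In particular, $F(\zeta t)$ has asymptotic expansions in powers and logarithms at both $0$ and $\infty$, and they may be differentiated term by term.

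\section{Proof of Proposition \ref{prop:free}}\label{app:free}

Write $[t^0]$ for the constant term of a Laurent expansion, and $u_{c,\gamma}$ for the coefficient of $t^\gamma$ in $u_c$.

\begin{proof}[Proof of part 1]
For a tuple $\mathbf{c}=(c_1,\ldots,c_n)$, put
\[
v_{\mathbf{c}}(t)\coloneqq-(\theta u_{c_1})(\lambda_1t)\prod_{i=2}^nu_{c_i}(\lambda_it),\qquad\eta_{\mathbf{c}}\coloneqq\sum_{i=1}^nc_i\lambda_i^p.
\]
Expand $\int_x^\infty v_{\mathbf{c}}\,dt/t$ in powers of $x$ and $\log x$ as $x\to0$. Then $C_n$ is the sum over $\mathbf{c}$ of the constant terms, and $\mathbf{c}=0$ contributes nothing. For $\Re\eta>0$, the expansion of the incomplete gamma function shows that $\int_x^\infty t^me^{-\eta t^p}dt/t$ has constant term $K_m\eta^{-m/p}-p^{-1}[t^0](t^me^{-\eta t^p})\log\eta$. Hence $C_n$ is an algebraic function minus $p^{-1}\sum_{\mathbf{c}\ne0}([t^0]v_{\mathbf{c}})\log\eta_{\mathbf{c}}$, where
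\[
[t^0]v_{\mathbf{c}}=-\sum_{\gamma_1+\cdots+\gamma_n=0}\gamma_1\prod_{i=1}^nu_{c_i,\gamma_i}\lambda_i^{\gamma_i}.
\]

Non-proportional polynomials $\eta_{\mathbf{c}}$ are coprime, and an algebraic function has finitely many branches. Continuation around $\eta_{\mathbf{c}}=0$ therefore shows that the $[t^0]v_{\mathbf{c}}$ sum to zero over each proportionality class. So, for each $\gamma\in\mathcal{E}^n$ with zero sum, the numbers $\gamma_1\prod_iu_{c_i,\gamma_i}$ sum to zero over each class.

Keep only the classes with no zero entry. If $s_1+\cdots+s_n=0$, then $\prod_ic_i^{s_i}$ is constant on each such class, because every $c_i$ lies in the right half-plane. Multiplying by this constant and summing over classes gives
\[
\gamma_1\prod_{i=1}^n\Bigl(\sum_{c\ne0}u_{c,\gamma_i}c^{s_i}\Bigr)=0\qquad\text{whenever }s_1+\cdots+s_n=0.
\]
No factor in the product vanishes identically, since any power that occurs in $u_0$ is cancelled by some other $u_c$. Hence $\gamma_1=0$. By symmetry $\gamma=0$.
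\end{proof}

\begin{proof}[Proof of part 2]
Put $Q_j(t)\coloneqq\Pr(t<X_j<\cdots<X_n)$, so that $Q_n(t)=S(\lambda_nt)$ and
\[
Q_j(t)=-\int_t^\infty Q_{j+1}(\tau)(\theta S)(\lambda_j\tau)\,\frac{d\tau}{\tau}.
\]
We show by downward induction that $Q_j$ is a sum of terms $h(t)e^{-\eta t}$ with the following properties. The form $\eta$ is $\sum_{i\geq j}c_i\lambda_i$, the Laurent polynomial $h$ has coefficients rational in $\lambda$, and each exponent in the Laurent expansion of the term is a sum of $n-j+1$ elements of $\mathcal{E}$.

Multiply such a term of $Q_{j+1}$ by $(\theta u_c)(\lambda_jt)$. The product has no constant term, because $\theta u_c$ has none, $0\in\mathcal{E}$, and $\mathcal{E}$ is $n$-free. Integration by parts writes its integral as a term of the required shape plus a multiple of $\int_t^\infty e^{-\eta\tau}d\tau/\tau$. That multiple is the constant term of the product, so it vanishes. When $\eta=0$, the product has only negative powers and integrates directly. Integration introduces no new exponent except $0$, which completes the induction. Finally, $P_n=Q_1(0)$ is the sum of the constant terms.
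\end{proof}

\section{Proofs of Theorems \ref{thm:choice}, \ref{thm:rank} and \ref{thm:scale}}\label{app:alg}

We begin with four lemmas, in which $C_n$ is algebraic for every $n$. Let $\mathcal{J}$ be the linear span of the nonempty products $\prod_jS(\nu_jt)$ with $\nu_j\in\mathcal{U}$. By (\ref{eq:C}) and Leibniz's rule,
\begin{equation}\label{eq:pair}
x\mapsto-\int_0^\infty F(xt)^N\,dW(t)\quad\text{is algebraic for all }W\in\mathcal{J}\text{ and }N\geq1.
\end{equation}

\begin{lem}\label{lem:tail}
One of $\eps$ and $1/\eps$ has finite moments of all positive orders.
\end{lem}

\begin{proof}
Let $\alpha\coloneqq\sup\{\sigma:F(t)=O(t^\sigma)\text{ at }0\}$ and $\beta\coloneqq\sup\{\sigma:S(t)=O(t^{-\sigma})\text{ at }\infty\}$. Both are positive by Lemma \ref{lem:reg}. Put
\[
A_a(\sigma)\coloneqq\E\bigl(\max_{i\leq a}\eps_i\bigr)^{-\sigma},\qquad B_b(\sigma)\coloneqq\E\bigl(\min_{i\leq b}\eps_i\bigr)^{\sigma}.
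\]
Their abscissas of convergence are $a\alpha$ and $b\beta$. Let $Z$ be the ratio of an independent maximum and minimum of these sizes. By (\ref{eq:pair}) with $N=a$ and $W=S^b$, we have $\Pr(Z\leq x)\sim Kx^\gamma$ as $x\to0$, for some rational $\gamma$. Therefore $\gamma=\min(a\alpha,b\beta)$ and
\begin{equation}\label{eq:pole}
A_a(\sigma)B_b(\sigma)=\E Z^{-\sigma}\sim\frac{K}{\gamma-\sigma}\qquad\text{as }\sigma\uparrow\gamma.
\end{equation}
Suppose that $\alpha$ and $\beta$ are both finite. Taking $b$ large shows that $\alpha\in\QQ$ and $A_a(\sigma)\sim K/(a\alpha-\sigma)$. Likewise $\beta\in\QQ$ and $B_b(\sigma)\sim K/(b\beta-\sigma)$. Choosing $a\alpha=b\beta$ now contradicts (\ref{eq:pole}).
\end{proof}

If $\eps$ and $1/\eps$ have the same law, then $\alpha=\beta$ and $A_1=B_1$. The cases $(a,b)=(1,1)$ and $(1,2)$ of (\ref{eq:pole}) are then already incompatible, as claimed in Section \ref{sec:app}.

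From now on, assume that $\eps$ has all moments. By (T1) and Cauchy's estimate, after shrinking $\mathcal{U}$, both $S$ and $f$ decay faster than every power at $\infty$ in $\mathcal{U}$.

\begin{lem}\label{lem:entire}
For some integer $N\geq1$, $F$ is an entire function of $t^{1/N}$.
\end{lem}

\begin{proof}
The analytic function $F$ is strictly increasing, so $\eps$ has full support. By Weierstrass approximation, an integrable function of $\eps$ that is orthogonal to every $F(\eps)^j$, $j\geq0$, vanishes almost surely.

The functions $\phi_j(x)\coloneqq\E[F(x\eps)F(\eps)^j]$ are algebraic by (\ref{eq:pair}). Let $\sum_\gamma g_\gamma(\log t)t^\gamma$ be the expansion of $F(\zeta t)$ at $0$; its exponents have positive real part. Since $F$ is bounded and $\eps$ has all moments,
\[
\phi_j(\zeta x)\sim\sum_\gamma x^\gamma\,\E\bigl[g_\gamma(\log x+\log\eps)\,\eps^\gamma F(\eps)^j\bigr]\qquad\text{as }x\to0.
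\]
This must be a Puiseux series. For each $\gamma$, some $j$ has $\E[\eps^\gamma F(\eps)^j]\ne0$. Hence every nonzero $g_\gamma$ is constant and has $\gamma\in\QQ$. The denominators are bounded, so after replacing $\eps$ with a root of itself we have $\phi_j(x)=\sum_{k\geq1}a_k\E[\eps^kF(\eps)^j]x^k$ for small $x$.

The case $j=0$ gives $x_0>0$ with $\E\sum_k|a_k|(x_0\eps)^k<\infty$. As $\eps$ is unbounded, $\hat F(t)\coloneqq\sum a_kt^k$ is entire. For every $j$, the analytic functions $\E[\hat F(x\eps)F(\eps)^j]$ and $\phi_j(x)$ agree near $0$, and hence on $(0,x_0)$. So $\hat F(x\eps)=F(x\eps)$ almost surely, and $F=\hat F$.
\end{proof}

We may therefore assume that $F$ is entire. Write $F(t)^N=\sum_{k\geq1}a_{N,k}t^k$ and $m_W(k)\coloneqq k\int_0^\infty t^{k-1}W(t)\,dt$. Expanding (\ref{eq:pair}) at $x=0$ shows that
\begin{equation}\label{eq:had}
\sum_ka_{N,k}\,m_W(k)\,x^k\quad\text{is algebraic for all }W\in\mathcal{J}\text{ and }N\geq1.
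\end{equation}
If $W\geq0$ is nonzero, this series is not a polynomial, because $F$ is not.

Choose $\zeta$ as in Appendix \ref{app:reg}, and let $\mathcal{I}$ be the span of the nonempty products $\prod_jS(\zeta\nu_jt)$ with $\nu_j>0$. By (T3), we obtain symbols for $H\in\mathcal{I}$ by performing the same operations on the symbols of $S(\zeta t)$. All their phases are $\prec0$, because $S$ decays faster than every power.

\begin{lem}\label{lem:key}
There is a rational $p>0$ such that $F(t)=O(e^{K|t|^p})$ on $\CC$ and the following holds. If $H\in\mathcal{I}$ has a dominant symbol $e^qh$, then $\Re q=-ct^p$ for some $c>0$. Moreover, $h$ is a nonzero multiple of $t^\beta$, with $\Re\beta\geq0$, plus terms whose exponents have smaller real part.
\end{lem}

\begin{proof}
The function $W\coloneqq|H|^2$ belongs to $\mathcal{J}$, as do its powers, and
\[
W(t)=e^{-\varrho(t)}t^b(\log t)^l\bigl(\Psi(\log t)+o(1)\bigr).
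\]
Here $\varrho=-2\Re q$, the number $b/2$ is the largest real part of an exponent of $h$, and $\Psi\geq0$ is a nonzero trigonometric sum. Let $ct^p$ be the leading term of $\varrho$. Laplace's method in the variable $\log t$ gives
\begin{equation}\label{eq:lap}
m_W(k)=K\Bigl(\frac{k}{ecp}\Bigr)^{k/p}e^{w(k)}k^{1/2+b/p}(\log k)^l\Bigl(\Psi\Bigl(\frac1p\log\frac{k}{cp}\Bigr)+o(1)\Bigr),
\end{equation}
where the Puiseux series $w$ is defined by $\max_t\{k\log t-\varrho(t)\}=(k/p)\log(k/ecp)+w(k)$. If $\varrho=ct^p$, then $w=0$. If $\varrho$ has a second term $c't^{p'}$, then $w(k)\sim-c'(k/cp)^{p'/p}$.

\emph{Step 1: the shape of $W$.} Let $W'$ be a second such weight, and apply (T2) and (\ref{eq:lap}) to the identity
\[
\bigl(a_{1,k}m_W(k)\bigr)\,m_{W'}(k)=\bigl(a_{1,k}m_{W'}(k)\bigr)\,m_W(k).
\]
Each side becomes a positive envelope times the sum of a wave and $o(1)$. By a \emph{wave} we mean a nonzero finite combination of sequences $\omega^kk^{i\tau}$ with $|\omega|=1$ and $\tau$ real. These sequences are orthonormal under logarithmic averaging, so a wave is bounded and does not tend to zero. The ratio of the two envelopes has a limit in $[0,\infty]$. That limit must be positive and finite, and the two waves must be proportional.

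Take $W'=W^2$. This replaces $(c,b,l,\Psi,w(k))$ with $(2c,2b,2l,\Psi^2,2w(k/2))$. The largest frequency $\tau$ is both preserved and doubled, so $\Psi$ is constant. Comparing envelopes gives $w=0$, $l=0$ and $b/p\in\QQ$. Thus $\varrho=ct^p$, and $h$ has a single leading monomial $t^\beta$, with $b=2\Re\beta$. Comparing the weights of two different $H$ shows that $p$ does not depend on $H$. By Stirling's formula,
\begin{equation}\label{eq:mom}
m_{W^j}(k)\sim K_j\,(jc)^{-k/p}\,\Gamma(1+k/p)\,k^{jb/p}\qquad(j\geq1).
\end{equation}

\emph{Step 2: the growth of $F$.} Apply (\ref{eq:had}), (T2) and (\ref{eq:mom}) with $H=S(\zeta t)$. We get
\[
a_{N,k}=\frac{\rho_N^kk^{\alpha_N}}{\Gamma(1+k/p)}\bigl(\Omega_N(k)+o(1)\bigr),\qquad\alpha_N\in\QQ.
\]
As $R\to\infty$, the weights $R^k/\Gamma(1+k/p)$ have sum asymptotic to $pe^{R^p}$ and concentrate at $k\sim pR^p$. They are unimodal, and the largest is negligible compared with the sum. By summation by parts, twisting them by $\omega^k$, with $|\omega|=1$ and $\omega\ne1$, also gives a negligible sum. Use the triangle inequality for an upper bound. For a lower bound, evaluate at $t=R\bar\omega$, where $\omega^k$ occurs in $\Omega_N$. The result is
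\[
\max_{|t|=R}|F(t)|^N\asymp R^{p\alpha_N}e^{(\rho_NR)^p}.
\]
This proves the growth bound. The left side is the $N$th power of its value at $N=1$, so $\alpha_N=N\alpha_1$.

\emph{Step 3: the sign of $b$.} By (\ref{eq:mom}), the algebraic series with coefficients $a_{N,k}m_{W^j}(k)$ has exponent $N\alpha_1+jb/p$ in (T2). If $b<0$, choose $N$ with $N\alpha_1\in\ZZ$, and then a large $j$ with $jb/p\in\ZZ$. The exponent is then a negative integer, which (T2) forbids.
\end{proof}

Say that $H\in\mathcal{I}$ has a \emph{head of length $l$} if it has symbols $e^{q_1}h_1,\ldots,e^{q_l}h_l$ such that
\begin{itemize}
\item $q_1\succ\cdots\succ q_l$, and all other phases of $H$ are $\prec q_l$;
\item each $q_j$ has degree at most $p$, and each of its nonzero coefficients of degree less than $p$ has nonzero real part.
\end{itemize}

\begin{lem}\label{lem:head}
In any head, every $q_j$ is a multiple of $t^p$ and every $h_j$ is a finite sum.
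\end{lem}

\begin{proof}
We use induction on $l$. By Lemma \ref{lem:key}, $q_1$ is a multiple of $t^p$ and $h_1$ has a single leading monomial $t^\beta$. For $0<y<1$, put $z\coloneqq(1-y^p)^{1/p}$ and $U_y(t)\coloneqq H(zt)H(yt)$. The dominant symbol of $U_y$ is $e^{q_1}g_y$, where $g_y(t)\coloneqq h_1(zt)h_1(yt)$. Its phase does not depend on $y$.

We record one estimate. Let $h$ be any series, and let $\gamma$ satisfy $h_\gamma\ne0$. As $y\to0$,
\begin{equation}\label{eq:coef}
\text{the coefficient of }t^{\beta+\gamma}(\log t)^0\text{ in }h_1(zt)h(yt)\ \sim\ K\,h_\gamma(\log y)\,y^\gamma,\qquad K\ne0.
\end{equation}
This holds because the finitely many other contributions involve exponents of $h$ with larger real part.

\emph{The case $l=1$.} A nonzero linear combination of the $g_y$, times $e^{q_1}$, is the dominant symbol of the same combination of the $U_y$. By Lemma \ref{lem:key}, it contains an exponent with nonnegative real part. Only finitely many monomials with such exponents occur in the $g_y$, so the $g_y$ span a finite-dimensional space. Their coefficients therefore span a finite-dimensional space of functions of $y$, and so are all $O(y^{-K})$ as $y\to0$, for a single $K$. By (\ref{eq:coef}) with $h=h_1$, the exponents of $h_1$ have real parts bounded below. Thus $h_1$ is a finite sum.

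\emph{The case $l\geq2$.} Choose $y_1,\ldots,y_m$ so that the $g_{y_i}$ span all the $g_y$. Let $\nu$ be the least of $1/2$, the $y_i$ and the corresponding $z_i$. For small $y$, choose constants $b_i$ with $g_y=\sum_ib_ig_{y_i}$, and put
\[
H'\coloneqq U_y-\sum_ib_iU_{y_i}\in\mathcal{I}.
\]
The symbols of phase $q_1$ cancel in $H'$.

Put $\Delta_j\coloneqq\Re(q_1-q_j)$. For all small $y$ we have $\Delta_2(\nu t)-\Delta_l(yt)\to\infty$. When $l=2$, this needs only $y<\nu$. When $l>2$, induction shows that $\Delta_2$ is a positive multiple of $t^p$, while $\Delta_l$ has degree at most $p$.

Now consider the remaining terms of the $U_{y_i}$, and the terms of $U_y$ that use a non-dominant symbol of $H(zt)$. For large $t$, the real parts of their phases lie below $\Re q_1$ by at least $\Delta_2(\nu t)$. It follows that $H'$ has a head of length $l-1$, consisting of
\[
e^{q_1(zt)+q_j(yt)}\,h_1(zt)h_j(yt),\qquad2\leq j\leq l.
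\]
By induction, $q_j$ is a multiple of $t^p$ and $h_1(zt)h_j(yt)$ is a finite sum, for every small $y$. By (\ref{eq:coef}), each exponent of $h_j$ yields a coefficient of this product that is a nonzero analytic function of $y$. Choosing $y$ outside their countably many zeros shows that $h_j$ is a finite sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:choice}]
Suppose that $S$ has the form (\ref{eq:frac}). Then (\ref{eq:C}) is a finite linear combination of terms
\[
\Gamma(\gamma_1+\cdots+\gamma_n)\,\lambda_1^{\gamma_1}\cdots\lambda_n^{\gamma_n}\,(c_1\lambda_1+\cdots+c_n\lambda_n)^{-(\gamma_1+\cdots+\gamma_n)},
\]
with rational $\gamma_i\geq0$ and $\gamma_1>0$. Each term is algebraic.

Conversely, by Lemmas \ref{lem:tail} and \ref{lem:entire}, we may replace $\eps$ with a rational power that has all moments and an entire $F$. By the choice of $\zeta$, the symbols of $S(\zeta t)$ whose phases have degree at most $p$ form a head. Lemma \ref{lem:head} makes them explicit functions on the Riemann surface of $\log t$.

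Subtract them from $S(\zeta t)$, and view the remainder as a function of $w=t^p$. By Lemma \ref{lem:key}, it has exponential type in $|\arg w|\leq\pi$. On the positive axis it decays faster than every exponential, since the other phases have degree greater than $p$. Its Phragm\'en--Lindel\"of indicator is therefore $-\infty$ throughout $|\arg w|<\pi$. So it is $O(e^{-|w|})$ on a closed half-plane, and must vanish (Boas (1954), Chapter 5).

Thus $S(t)=\sum_ch_c(t)e^{-ct^p}$, where each $h_c$ is a finite sum of terms $t^\gamma(\log t)^l$. Since $S$ decays rapidly along rays on both sides of the positive axis, $\Re c>0$. Since $S$ is single-valued and these terms are linearly independent, multiplication by $e^{2\pi ip}$ permutes the $c$. They lie in an open half-plane, so $p$ is an integer. Each $h_c$ is then single-valued, and hence a Laurent polynomial.

By Proposition \ref{prop:free}, $\mathcal{E}$ is $n$-free for every $n$, so each $h_c$ is a polynomial. The survival function of $\eps^p$ now has the form (\ref{eq:frac}).
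\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Finite memory gives rational $P_n$ by Proposition \ref{prop:free}, and these are analytic because the only denominators are forms $\sum c_i\lambda_i$ with positive real part and powers of the $\lambda_i$.

Conversely, suppose that every $P_n$ is algebraic. Then so is every $C_n$, and by Theorem \ref{thm:choice} we may assume that $S$ has the form (\ref{eq:frac}). Write $S=\sum_\kappa S_\kappa$, where $\kappa\in[0,1)$ and $S_\kappa$ collects the terms with $\gamma_j\equiv\kappa\pmod1$. We must show that $S_\kappa=0$ for $\kappa\ne0$.

Fix $y>0$, and let $Y$ have the law of $\eps_1$ conditioned on $\eps_1<\eps_2/y$. Its survival function is proportional to $Q(t)\coloneqq\int_t^\infty S(y\tau)\,dF(\tau)$. Up to a constant factor, the $n$-item choice probability for the noise $Y$ is a sum of ranking probabilities of $2n$ items with noise $\eps$ and rates $\lambda_i,y\lambda_i$. So Theorem \ref{thm:choice} applies to $Y$. Because $Q'(t)=S(yt)S'(t)$, linear independence forces the power in that theorem to be $1$. Thus $Q$ is itself a sum as in (\ref{eq:frac}).

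For $\kappa\ne0$, the part $Q_\kappa$ vanishes at both $0$ and $\infty$. Integrating $Q_\kappa'$ gives
\[
\sum_{\kappa_1+\kappa_2\equiv\kappa}\ \int_0^\infty S_{\kappa_1}(yt)S_{\kappa_2}'(t)\,dt=0\qquad\text{for all }y>0.
\]
Each integral is $y^{\kappa_1}$ times a function analytic at $y=0$, so each vanishes identically. Take $\kappa_1=0$ and apply the Mellin transform in $y$. For small $\Re s>0$ we obtain $\tilde S_0(s)\int_0^\infty t^{-s}S_\kappa'(t)\,dt=0$. Since $S_0(0)=1$, it follows that $S_\kappa=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scale}]
For sufficiency, take $\psi(\mu)=e^{-r\mu}$. For necessity, write the two-item probability as $A(\psi(\mu_1),\psi(\mu_2))$ with $A$ algebraic. Translation invariance gives
\[
A(\psi(\mu),\psi(\mu+\nu))=A(\psi(0),\psi(\nu)),
\]
and the right side is not constant. So $\psi(\mu)$, $\psi(\nu)$ and $\psi(\mu+\nu)$ are algebraically dependent. By Weierstrass's theorem on algebraic addition theorems (Phragm\'en (1885)), $\psi$ is an algebraic function of $\mu$, of $e^{c\mu}$ with $c\in\CC\setminus\{0\}$, or of an elliptic function of $\mu$.

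The monotone function $\psi$ has a limit in $[-\infty,\infty]$ as $\mu\to\infty$. This excludes elliptic functions and purely imaginary $c$. Since $\psi$ is real, $e^{c\mu}$ and $e^{\bar c\mu}$ are algebraically dependent, which leaves only real $c$. In that case, apply Theorems \ref{thm:choice} and \ref{thm:rank} to $\eps=e^{|c|\xi_1}$.

It remains to rule out choice probabilities that are algebraic in $\mu$ itself. Let $Y_{a,b}$ be the $a$th smallest of $a+b-1$ errors. The difference of any two independent variables of this kind then has an algebraic distribution function. Each tail of such a distribution has a Puiseux expansion. Integrating term by term, its characteristic function has an expansion
\begin{equation}\label{eq:cf}
A(\tau)+B(\tau)\log\tau\qquad\text{as }\tau\downarrow0,
\end{equation}
with formal Puiseux series $A$ and $B$. If the right tail is asymptotic to $Kx^{-m}$ with $m$ an integer, and the left tail has smaller order, then $B$ begins with a nonzero multiple of $\tau^m$.

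Let $\alpha$ and $\beta$ be the suprema of the orders of the finite moments of the negative and positive parts of $\xi_1$. The tails of $\xi_1-\xi_2$ show that $0<\min(\alpha,\beta)<\infty$, and by reflection we may take $\beta<\infty$. The corresponding indices of $Y_{a,b}$ are $a\alpha$ and $b\beta$. Choose $a\alpha>b\beta$, and let $Y'$ be an independent copy of $Y_{N,N}$ with $N$ large. The right tail of $Y_{a,b}-Y'$ is asymptotic to $Kx^{-b\beta}$, and its left tail has smaller order. Hence $\beta$ is rational, and we may choose $b$ so that $m\coloneqq b\beta$ is an integer.

The characteristic function of $-Y'$ has a Taylor expansion at $0$ whose order grows with $N$. Dividing by it shows that the characteristic function $\varphi$ of $Y_{a,b}$ has the form (\ref{eq:cf}) up to $O(\tau^{2m+1})$, with $B$ beginning at $\tau^m$. Then $|\varphi|^2$ contains a nonzero multiple of $\tau^{2m}(\log\tau)^2$. But $|\varphi|^2$ is the characteristic function of the difference of two independent copies of $Y_{a,b}$, so this contradicts (\ref{eq:cf}).
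\end{proof}

\section{Proof of Theorem \ref{thm:rat}}\label{app:rat}

An \emph{exponential polynomial} is a finite sum $\sum_bp_b(s)e^{bs}$ with $b\in\CC$ and polynomials $p_b$. Let $\mathcal{F}$ be their field of fractions. Partial fractions give the following fact.

\medskip\noindent\textbf{(T4)} Let $g$ be rational, bounded on $(0,\infty)$ and zero at $\infty$. Then $\tilde g(s)\sin\pi s$ is an exponential polynomial. The poles of $\tilde g$ are simple and lie at integers, and its residues are, up to sign, the Taylor coefficients of $g$ at $0$ and $\infty$.

\medskip
In the next three lemmas, $C_3$ is rational. Letting one rate tend to zero shows that $C_2$ is rational. Being bounded, it is analytic, so Lemma \ref{lem:reg} applies. Applying (T4) to $1-C_2(x,1)$ gives an exponential polynomial $E_0$ with
\begin{equation}\label{eq:E0}
M(s)M(-s)=\frac{\pi s}{\sin\pi s}E_0(s),\qquad E_0(0)=1.
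\end{equation}

\begin{lem}\label{lem:mero}
The function $M$ is meromorphic on $\CC$ and decays exponentially in vertical strips. It has infinitely many poles, all simple and at integers. After replacing $\eps$ with a positive integer power, which keeps $C_3$ rational, we have $M(s+1)/M(s)\in\mathcal{F}$.
\end{lem}

\begin{proof}
Fix $K$. By the expansions of $f(\zeta t)$ and (T1), there is a polynomial $Q\ne0$ such that $g\coloneqq Q(\theta)f$ is $O(\langle t\rangle^K)$ in a sector about the positive axis. Since $\tilde g(s)=Q(-s)M(s)$, this gives the continuation and the decay. The Taylor series of $C_2(x,1)$ does not terminate, so $M(s)M(-s)$ has infinitely many poles, and hence so does $M$.

Suppose that $M$ has a pole at $-m$, with $|m|<K$. The function $\int_0^\infty f(xt)g(yt)g(t)\,dt/t$ is rational in $(x,y)$, because it comes from $C_3$ by differentiation. Its Mellin transform in $x$ is $M(s)B(-s,y)$, where
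\[
B(\sigma,y)\coloneqq\int_0^\infty t^{\sigma-1}g(yt)g(t)\,dt.
\]
The Mellin transform of $B(m,\cdot)$ is $\tilde g(s)\tilde g(m-s)$, so $B(m,\cdot)$ is not identically zero. By (T4) in $x$, the pole at $-m$ is simple, $m$ is an integer, and $B(m,y)$ is rational in $y$. By (T4) in $y$, we have $M(s)M(m-s)\in\mathcal{F}$. Dividing by (\ref{eq:E0}) gives $M(s+m)/M(s)\in\mathcal{F}$. This property extends to all $m$ in the group $d\ZZ$ generated by the poles.

By Mellin inversion, the expansions of $f$ and $S$ at $0$ and $\infty$ involve only powers of $t^d$. The Mellin transform of $C_3(1,x,y)$ in $x$ therefore has poles only in $d\ZZ$. So $C_3(1,x,y)$ is rational in $x^d$, and by symmetry in $y^d$. Replace $\eps$ with $\eps^d$.
\end{proof}

\begin{lem}\label{lem:gamma}
After this replacement, and after passing to $1/\eps$ if necessary,
\[
M(s)=s\,\Gamma(s)E(s),\qquad E(s)=\sum_cr_c(s)c^{-s},
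\]
where the sum is finite, the $r_c$ are rational and $\Re c>0$.
\end{lem}

\begin{proof}
Split the Mellin integral along the ray through $\zeta$ at $|t|=1$, and continue the two parts separately. This turns the differential equation for $f$ into a linear recurrence for $M$ with polynomial coefficients. So the $\CC(s)$-span $V$ of the functions $M(s+k)$, $k\in\ZZ$, is finite-dimensional and shift-invariant. Each element of $V$ decays exponentially in vertical strips, and all but finitely many of its poles are simple and at integers.

\emph{Step 1: $V$ has a basis of solutions of first-order recurrences.} By Lemma \ref{lem:mero}, $V/M$ lies in the fraction field of a ring $\mathcal{R}=\CC(s)[e^{bs}:b\in G]$, where $G\subset\CC$ is a finitely generated group. This is a Laurent polynomial ring over $\CC(s)$, so it has unique factorization. Write $V=LV_0$, where $L$ is meromorphic and the subspace $V_0\subset\mathcal{R}$ has greatest common divisor $1$.

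Shift-invariance makes $L(s+1)/L(s)$ a unit $r(s)e^{b_0s}$ of $\mathcal{R}$. The finite set of frequencies of $V_0$ is then invariant under translation by $b_0$, so $b_0=0$. Hence $V_0$ is shift-invariant. Take its reduced echelon basis $v_i$ with respect to the $e^{bs}$. By uniqueness of that basis, $v_i(s+1)$ is a constant multiple of $v_i(s)$. So $V$ has a basis $L_i=Lv_i$ with $L_i(s+1)=\omega_ir(s)L_i(s)$ for constants $\omega_i$.

\emph{Step 2: the form of the basis.} Divide $L_i$ by a solution of the same recurrence that is an exponential times a ratio of gamma functions. The quotient is periodic, has finitely many poles in a period strip, and grows at most exponentially. It is therefore rational in $e^{2\pi is}$. The reflection formula now gives
\[
L_i(s)=r_i(s)e^{b_is}\prod_a\Gamma(s-a)^{-\ell_a}\Gamma(a-s)^{-\rho_a}.
\]
Here $r_i$ is rational, $\ell_a,\rho_a\in\ZZ$, and $a$ runs over finitely many representatives of $\CC/\ZZ$, including $0$. The restriction on the poles gives $\ell_0,\rho_0\geq-1$, and $\ell_a,\rho_a\geq0$ for $a\ne0$. By Stirling's formula, exponential decay requires
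\[
|\Im b_i|<-\frac\pi2\sum_a(\ell_a+\rho_a).
\]
So the gamma product is one of
\[
\Gamma(s),\qquad\Gamma(-s),\qquad\Gamma(s)\Gamma(-s),\qquad\frac{\Gamma(s)\Gamma(-s)}{\Gamma(\pm(s-a))}\quad(a\notin\ZZ).
\]
The differences $\rho_a-\ell_a$ depend only on $r$, and they distinguish these cases. The product is therefore the same for every $i$, and $M$ equals it times a finite sum $E^\circ(s)$ of exponentials with rational coefficients. In the first two cases $|\Im b_i|<\pi/2$, which proves the lemma.

\emph{Step 3: the last two cases do not occur.} In these cases, the gamma factors of $M(s)M(-s)$ have a double pole at every large integer $k$. By (\ref{eq:E0}), $E^\circ(k)E^\circ(-k)=0$ for all such $k$. Choose $N\geq1$ so that the numbers $e^{b_iN}$ generate a torsion-free multiplicative group. The sequences $k\mapsto\sum_\omega r_\omega(k)\omega^k$, with $\omega$ in that group and $r_\omega$ rational, form its group ring over $\CC(k)$. This is an integral domain, and $k\mapsto-k$ is an automorphism of it. Hence both $E^\circ(Nk)$ and $E^\circ(-Nk)$ vanish for all large $k$.

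It follows that $M(s)M(-s)$ is regular at $Nk$, so $E_0(Nk)=0$ for all large $k$. An exponential polynomial with this property vanishes at every multiple of $N$, including $0$. This contradicts $E_0(0)=1$.
\end{proof}

\begin{lem}\label{lem:laurent}
With the normalization of Lemma \ref{lem:gamma}, $S$ has the form (\ref{eq:laurent}) with $p=1$.
\end{lem}

\begin{proof}
Now $M$ has only finitely many poles in the right half-plane. Fix $Q\ne0$ so that $Q(-s)M(s)$ has none there. Then $g\coloneqq Q(\theta)f$ decays faster than every power at $\infty$.

By Lemma \ref{lem:mero}, $M$ has poles at $-m$ for arbitrarily large integers $m$. Repeat the argument of that lemma with $\int_0^\infty f(xt)S(yt)g(t)\,dt/t$. It shows that, for these $m$, the function $y\mapsto\int_0^\infty t^{m-1}S(yt)g(t)\,dt$ is rational. Its Mellin transform is $\tilde S(s)\tilde g(m-s)$, where $\tilde S(s)=M(s)/s=\Gamma(s)E(s)$. By (T4) and the reflection formula,
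\[
E(s)\,E(m-s)\,Q(s-m)\prod_{j=1}^m(j-s)
\]
is an exponential polynomial.

Write $E=rE^*$, where $r$ is rational and $E^*$ is an exponential polynomial whose coefficients have no common factor. By Gauss's lemma, $r(s)r(m-s)Q(s-m)\prod_{j=1}^m(j-s)$ is a polynomial. For large $m$, the factor $r(m-s)Q(s-m)$ has no zero at a pole of $r$. Hence the poles of $r$ are simple and lie at positive integers.

So, for some $J\geq0$, $\tilde S(s)$ is $\Gamma(s-J)$ times an exponential polynomial. That is, $\tilde S(s)$ is a finite linear combination of terms $\Gamma(s+k)c^{-s}$, with integers $k\geq-J$. On a line with small $\Re s>0$, the inverse Mellin transform of such a term is $(ct)^ke^{-ct}$ minus the negative powers in its Laurent expansion. This gives (\ref{eq:laurent}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rat}]
Proposition \ref{prop:free} shows that the third statement implies the second, and summing over rankings shows that the second implies the first. Suppose that $C_n$ is rational. Letting rates tend to zero shows that $C_3$ and $C_2$ are rational, and by Lemma \ref{lem:reg} the choice probabilities are analytic. Lemmas \ref{lem:mero}--\ref{lem:laurent} give a nonzero integer $d$ such that the survival function of $\eps^d$ has the form (\ref{eq:laurent}) with $p=1$. The $n$-item choice probability of $\eps^d$ is algebraic, so $\mathcal{E}$ is $n$-free by Proposition \ref{prop:free}.
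\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Balser, W., Braaksma, B. L. J., Ramis, J.-P. and Sibuya, Y. (1991). Multisummability of formal power series solutions of linear ordinary differential equations. \emph{Asymptotic Analysis} 5, 27--45.
\item Bladt, M. and Nielsen, B. F. (2017). \emph{Matrix-Exponential Distributions in Applied Probability}. Springer.
\item Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.
\item Cox, D. R. (1955). A use of complex probabilities in the theory of stochastic processes. \emph{Proc.\ Cambridge Philos.\ Soc.} 51, 313--319.
\item Daniels, H. E. (1950). Rank correlation and population models. \emph{J.\ Roy.\ Statist.\ Soc.\ B} 12, 171--181.
\item Evans, S. N., Rivest, R. L. and Stark, P. B. (2019). Leading the field: Fortune favors the bold in Thurstonian choice models. \emph{Bernoulli} 25; arXiv:1409.5924.
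\item Flajolet, P. (1987). Analytic models and ambiguity of context-free languages. \emph{Theoret.\ Comput.\ Sci.} 49, 283--309.
\item Flajolet, P. and Sedgewick, R. (2009). \emph{Analytic Combinatorics}. Cambridge University Press.
\item Henery, R. J. (1983). Permutation probabilities for gamma random variables. \emph{J.\ Appl.\ Probab.} 20, 822--834.
\item Labo, P. T. (2024). Rank distributions for independent normals with a single outlier. arXiv:2401.00952.
\item Lipshitz, L. (1988). The diagonal of a D-finite power series is D-finite. \emph{J.\ Algebra} 113, 373--378.
\item Luce, R. D. (1959). \emph{Individual Choice Behavior}. Wiley.
\item McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In \emph{Frontiers in Econometrics}, 105--142. Academic Press.
\item Phragm\'en, E. (1885). Sur un th\'eor\`eme concernant les fonctions elliptiques. \emph{Acta Math.} 7, 33--42.
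\item Plackett, R. L. (1975). The analysis of permutations. \emph{Appl.\ Statist.} 24, 193--202.
\item Stern, H. (1990). Models for distributions on permutations. \emph{J.\ Amer.\ Statist.\ Assoc.} 85, 558--564.
\item Sturmfels, B. and Welker, V. (2012). Commutative algebra of statistical ranking. \emph{J.\ Algebra} 361; arXiv:1101.1597.
\item Thurstone, L. L. (1927). A law of comparative judgment. \emph{Psychol.\ Rev.} 34, 273--286.
\item van der Put, M. and Singer, M. F. (2003). \emph{Galois Theory of Linear Differential Equations}. Springer.
\item Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{J.\ Math.\ Psychol.} 15, 109--144.
\end{list}

\end{document}
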